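# Analog MIMO for One-shot Distributed PCA: Minimax Error and a Sharp Threshold for Blind Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot *distributed principal component analysis* (DPCA) over analog MIMO links, $K$ devices send noisy copies of $M$ *principal components* (PCs) in $\mathbb R^N$ through Rayleigh channels. Chen, Larsson and Huang bounded the *mean square subspace distance* (MSSD) of a coherent and a blind estimator in the limit of many devices and vanishing noise. We replace these bounds by matching upper and lower bounds that need neither limit. With receive *channel state information* (CSI), we determine the minimax MSSD up to absolute constants. Without CSI, we show that it has a sharp threshold at $\sigma_{\rm c}^2=\sigma_{\rm d}^2\sqrt{2N_{\rm r}N}$, where $\sigma_{\rm c}^2$ and $\sigma_{\rm d}^2$ are the receiver and data noise variances and $N_{\rm r}$ is the number of receive antennas. We determine its order for all parameters outside an arbitrarily narrow window around the threshold. Across the threshold, the required number of devices can change by an unbounded factor, so that more data noise can reduce the error. We also find the exact constants as $K\to\infty$. At small noise, an explicit blind estimator approaches the optimal coherent constant, which removes the factor of two between the earlier bounds.

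## I. Introduction

When a dataset is spread over wireless devices, its principal subspace has to be learned from what the devices can upload. One-shot DPCA limits the upload to a single set of local PCs per device [2]. Chen, Larsson and Huang [1] proposed sending these PCs uncoded over a MIMO channel. Fading preserves the row space of the transmitted matrix, so the server can work with or without CSI. Their main results [1, Theorems 2 and 4] state that, as $K\to\infty$ and $\sigma_{\rm d},\sigma_{\rm c}\to0$,

$$\text{MSSD}\le \frac{c_0M(N-M)}{K}\Big(\sigma_{\rm d}^2+\frac{\sigma_{\rm c}^2}{2N_{\rm r}-M-1}\Big),\tag{1}$$

with $c_0=2$ for their coherent estimator and $c_0=4$ for their blind one. This suggests that CSI is of little value. However, (1) has no converse, and it does not cover the case where each upload is poor and accuracy comes from aggregation.

The closest optimality results concern a shared subspace observed in white noise. Without data noise, the blind problem is the spiked covariance model, whose minimax rate is given by Cai, Ma and Wu [3]. Rates for a subspace shared by several matrices or tasks are obtained in [4], [5], and with additional individual components in [6], [7]. Baharav *et al.* [8] compare pooling with the averaging of local subspaces in the proportional limit. In the model of [1], the data noise passes through the same unknown channel as the signal. The total noise is therefore colored, and its covariance carries information about the channel. These works do not cover this effect, which turns out to change the minimax rate.

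Our contributions are as follows. Write $n=2N_{\rm r}$ and $\tau=\sigma_{\rm d}^2+\sigma_{\rm c}^2/n$.

- *Minimax Error:* For every $K$, the minimax MSSD has order $M(N-M)\min\{v/K,1/N\}$. With CSI, $v=\tau$. Without CSI, for any fixed $\epsilon>0$,
$$v=\begin{cases}\tau+\sigma_{\rm c}^4/n,&\sigma_{\rm d}^2\sqrt{nN}\le(1-\epsilon)\sigma_{\rm c}^2,\\ \tau+M\tau^2,&\sigma_{\rm d}^2\sqrt{nN}\ge(1+\epsilon)\sigma_{\rm c}^2.\end{cases}\tag{2}$$
The constants depend only on $\epsilon$, and spectral estimators attain the rates. Inside the remaining window our bounds need not match.

- *Optimal Constants:* We find the limit of $K$ times the minimax MSSD for both receivers at every noise level. When $M\sigma_{\rm d}^2+\sigma_{\rm c}^2\to0$, the ratio of the two limits tends to one, uniformly in the dimensions. In particular, a blind estimator satisfies (1) with $c_0=2+o(1)$.

The threshold in (2) is the Baik–Ben Arous–Péché (BBP) threshold [9], [10] of the noise covariance of one received symbol. Eigenvalue separation has been used for blind reception before [11]. Here we prove that this threshold governs all estimators of the global PCs, however many devices take part. Lemma 1 is a variant of Wahl's equivariant van Trees inequality [12]. The proof of Lemma 2 uses path-indexed Hermite polynomials in the spirit of Sohn and Wein [13], but places no degree restriction on the estimator. The proof of Lemma 4 uses block bidiagonalization as in Bloemendal and Virág [14].

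Section II gives the models and metrics. Sections III and IV treat coherent and blind receivers, and Section V concludes. Longer proofs are in the Appendix.

## II. Models and Metrics

### A. DPCA over Analog MIMO Links

We use the real form of the model in [1]. The global PCs are the orthonormal rows of $U\in\mathbb R^{M\times N}$, where $1\le M<N$. The server receives

$$Y_k=H_k(U+Z_k)+W_k\in\mathbb R^{n\times N},\qquad k=1,\dots,K.\tag{3}$$

All entries of the matrices $H_k,Z_k,W_k$ are independent centered Gaussians, with variances $1$, $a=\sigma_{\rm d}^2>0$ and $b=\sigma_{\rm c}^2>0$, respectively. As in [1], $N_{\rm r}\ge M$ and $2N_{\rm r}-M>1$, so that $n\ge\max\{2M,4\}$. Put

$$D=N-M,\qquad \tau=a+\frac bn,\qquad \tau_+=a+\frac b{n-M-1},\qquad \omega=\frac{a\sqrt{nN}}b .$$

We drop the index $k$ when discussing one device. Given $H$, the columns of $Y-HU$ are i.i.d. $\mathcal N(0,\Sigma)$. We write

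$$\Sigma=aHH^\top+bI,\qquad \Gamma=H^\top\Sigma^{-1}H=\big(aI+b(H^\top H)^{-1}\big)^{-1}.$$

The norm $\|\cdot\|$ is the operator norm, and $\mathcal P_M(A)$ is the projector onto the top $M$ eigenvectors of $A$. The letters $c,C$ denote positive absolute constants, with any dependence shown by a subscript. The symbol $\asymp$ means equality up to such constants.

### B. PC Error Metric

An estimator is a possibly randomized rank-$M$ orthogonal projector $\hat P$. With $P=U^\top U$, its error is $d=\|\hat P-P\|_F$ and its worst-case MSSD is $d_{\rm ms}(\hat P)=\sup_U\mathsf E\,d^2$.

A *coherent* estimator observes all pairs $(H_k,Y_k)$, and a *blind* estimator observes only the $Y_k$. Both may use $a$ and $b$. The infima of $d_{\rm ms}$ over the two classes are denoted by $d^\star_{\rm c}$ and $d^\star_{\rm b}$. Rates are expressed through

$$\Phi(v)=MD\min\{v/K,\,1/N\}.$$

### C. Fisher Information

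Let $\mathsf E_0$ denote expectation at $U_0=[I_M,0]$. Write $h_i,y_j$ for the columns of $H,Y$, and split $Y=[Y_{(1)},Y_{(2)}]$ after column $M$. At $U_0$, for orthogonal $Q_1,Q_2$ of sizes $M,D$,

$$\big(HQ_1,\;Y\,{\rm diag}(Q_1,Q_2)\big)\overset{d}{=}(H,Y).\tag{4}$$

The coherent score is $S=H^\top\Sigma^{-1}Y_{(2)}$. Its entries, indexed by $i\le M<j$, are $S_{ij}=h_i^\top\Sigma^{-1}y_j=\mathsf E_0[Z_{ij}\mid H,Y]/a$. Since $U$ enters (3) as a Gaussian shift, every square-integrable $\phi(H,Y)$ satisfies

$$\frac{\partial}{\partial U_{ij}}\mathsf E_U\phi\,\Big|_{U_0}=\mathsf E_0[\phi\,S_{ij}].\tag{5}$$

The blind score is $\mathsf E_0[S\mid Y]$. By (4), the entries of each score have a common variance,

$$\mathcal I_{\rm c}=\mathsf E_0S_{1N}^2=\frac{\mathsf E\,{\rm Tr}\,\Gamma}M,\qquad \mathcal I_{\rm b}=\mathsf E_0\big(\mathsf E_0[S_{1N}\mid Y]\big)^2 .$$

We have $\mathcal I_{\rm b}\le \mathcal I_{\rm c}$, and $\mathcal I_{\rm b}>0$ because $\mathsf E_0[y_1^\top y_NS_{1N}]=n$. Jensen's inequality, with $\mathsf EH^\top H=nI$ and $\mathsf E(H^\top H)^{-1}=I/(n-M-1)$, gives

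$$\tau\le1/\mathcal I_{\rm c}<\tau_+\le4\tau.\tag{6}$$

**Lemma 1 (Converse).** For every $K\ge1$,
$$d^\star_{\rm c}\ge\frac{2MD}{K\mathcal I_{\rm c}+3N/2},\qquad d^\star_{\rm b}\ge\frac{2MD}{K\mathcal I_{\rm b}+3N/2}.$$

*Proof:* See Appendix B.

## III. PC Estimation for Coherent MIMO Receivers

The coherent estimator $\hat P_{\rm coh}$ of [1, Theorem 1] projects onto the row space of $\sum_kH_k^\top\Sigma_k^{-1}Y_k$. The next result provides the benchmark for blind estimation.

**Theorem 1 (Minimax Error with Receive CSI).** For all parameters and every $K\ge1$,
$$d_{\rm ms}(\hat P_{\rm coh})\le2D\,\mathsf E\,{\rm Tr}\Big[\Big(\sum_k\Gamma_k\Big)^{-1}\Big]\le\frac{2MD\,\tau_+}K .$$
Moreover, $d_{\rm c}^\star\asymp\Phi(\tau)$. As $K\to\infty$ with the other parameters fixed, both $Kd^\star_{\rm c}$ and $Kd_{\rm ms}(\hat P_{\rm coh})$ tend to $2MD/\mathcal I_{\rm c}$.

*Proof:* See Appendix C.

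Thus the coherent bound in (1) holds without any limit. By (6), the optimal large-$K$ constant is strictly smaller.

## IV. PC Estimation for Blind MIMO Receivers

### A. Design of Blind PC Estimators

Two known estimators suffice for the optimal rate. They are pooled PCA and the centroid estimator of [1, Theorem 3]:

$$\hat P_{\rm pool}=\mathcal P_M\Big(\sum_kY_k^\top Y_k\Big),\qquad \hat P_{\rm cen}=\mathcal P_M\Big(\frac1K\sum_k\Pi_k\Big),\quad \Pi_k=\mathcal P_M(Y_k^\top Y_k).$$

For the optimal constant we use Le Cam's one-step method [15, Sec. 5.7]. Call $\psi:\mathbb R^{n\times N}\to\mathbb R^{M\times D}$ a *correction* if it satisfies three conditions:

- $\mathsf E_0\|\psi\|_F^4<\infty$;
- $\alpha:=\mathsf E_0[\psi_{1N}S_{1N}]>0$;
- $\psi(Y{\rm diag}(Q_1,Q_2))=Q_1^\top\psi(Y)Q_2$ almost surely for all signed permutation matrices $Q_1,Q_2$.

Apply pooled PCA to the first $K_0=\lceil K^{2/3}\rceil$ devices, and let $\tilde Q$ be an orthogonal matrix whose first $M$ rows span the result. The estimator $\hat P_\psi$ projects onto the row space of $[I_M,\hat\Delta]\tilde Q$, where

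$$\hat\Delta=\frac1{\alpha(K-K_0)}\sum_{k>K_0}\psi(Y_k\tilde Q^\top).$$

One choice of $\psi$ is the blind score. An explicit choice uses $Y_{(1)}$ as a channel estimate:

$$\psi(Y)={\rm clip}\Big[\big(aY_{(1)}^\top Y_{(1)}+bI\big)^{-1}Y_{(1)}^\top Y_{(2)}\Big].\tag{7}$$

Here each entry is clipped at $\pm\rho^{-1/36}/\sqrt\tau$, where $\rho=Ma+b$.

### B. Error Performance Analysis

A blind receiver loses information in two ways. It does not know how the channel mixes the $M$ rows, and for $\omega<1$ the data noise is too weak to reveal the column space of the channel. The next lemma quantifies both losses.

**Lemma 2 (Blind Information).** For all parameters, $\mathcal I_{\rm b}\le C/(M\tau^2)$. If $\omega<1$, then also
$$\mathcal I_{\rm b}\le\frac{Cn}{b^2(1-\omega)^2}.$$

*Proof:* See Appendix D.

**Lemma 3 (Pooling).** For all parameters, $d_{\rm ms}(\hat P_{\rm pool})\le C\,\Phi(\tau+b^2/n+Na^2)$.

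*Proof:* See Appendix E.

**Lemma 4 (Centroid).** For each $\epsilon\in(0,1]$ there is $\delta_\epsilon>0$ with the following property. If $\omega\ge1+\epsilon$ and $\tau+M\tau^2\le\delta_\epsilon Na^2$, then $d_{\rm ms}(\hat P_{\rm cen})\le C_\epsilon\Phi(\tau+M\tau^2)$.

*Proof:* See Appendix F.

These lemmas give the main result.

**Theorem 2 (Minimax Error without Receive CSI).** Fix $\epsilon\in(0,1]$. For every $K\ge1$ and all dimensions and noise levels with $|\omega-1|\ge\epsilon$,
$$c_\epsilon\Phi(v)\le d^\star_{\rm b}\le C_\epsilon\Phi(v),\qquad v=\begin{cases}\tau+b^2/n,&\omega<1,\\ \tau+M\tau^2,&\omega>1.\end{cases}$$
The upper bound is attained by $\hat P_{\rm cen}$ under the conditions of Lemma 4, and by $\hat P_{\rm pool}$ otherwise. For every $\omega$,
$$c\,\Phi(\tau+M\tau^2)\le d^\star_{\rm b}\le C\,\Phi(\tau+M\tau^2+b^2/n).\tag{8}$$

*Proof:* Lemma 1 gives $d_{\rm b}^\star\ge\frac45\Phi(1/\mathcal I_{\rm b})$. The lower bounds follow from Lemma 2 and $\mathcal I_{\rm b}\le1/\tau$.

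For the upper bounds, note that $Na^2=\omega^2b^2/n$. If $\omega\le2$, Lemma 3 gives $C\Phi(\tau+b^2/n)$. If $\omega\ge1+\epsilon$, then either Lemma 4 applies, or
$$b^2/n\le Na^2<(\tau+M\tau^2)/\delta_\epsilon,$$
in which case Lemma 3 gives $C_\epsilon\Phi(\tau+M\tau^2)$. Taking $\epsilon=1$ for $\omega\ge2$ completes (8). ∎

**Remark 1 (Data Noise as a Pilot).** Take $M=1$ and $n=N=b$, so that $\omega=a$, and fix $\epsilon\in(0,1)$. The blind minimax MSSD has order $\min\{N^2/K,1\}$ at $a=1-\epsilon$, and order $\min\{N/K,1\}$ at $a=1+\epsilon$. The coherent one has order $\min\{N/K,1\}$ in both cases. A slight increase in data noise thus divides the required number of devices by a factor of order $N$. This is possible because the data noise is transmitted, and its power helps the server locate the channel.

**Remark 2 (Pooling Does Not Suffice).** The central limit theorem, first-order perturbation and Fatou's lemma give
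$$\liminf_{K\to\infty} Kd_{\rm ms}(\hat P_{\rm pool})\ge2MD\,\mathsf E_0(y_1^\top y_N)^2/n^2\ge2MDb^2/n.$$
Pooling therefore loses a factor of order $N$ in the second case of Remark 1, although it is rate-optimal in white noise.

### C. Optimal Constant

**Lemma 5 (One-step Estimation).** For any correction $\psi$ and fixed $M,N,n,a,b$,
$$\limsup_{K\to\infty}Kd_{\rm ms}(\hat P_\psi)\le2MD\,\mathsf E_0\psi_{1N}^2/\alpha^2 .$$
If $\rho\le c$, the function (7) satisfies $\mathsf E_0(\psi_{1N}-S_{1N})^2\le C\rho^{1/18}/\tau$.

*Proof:* See Appendix G.

**Theorem 3 (Exact Blind Constant).** For all fixed $M,N,n,a,b$,
$$\lim_{K\to\infty}Kd^\star_{\rm b}=2MD/\mathcal I_{\rm b}.$$
If $\rho=M\sigma_{\rm d}^2+\sigma_{\rm c}^2\le c$, the explicit choice (7) gives
$$\limsup_{K\to\infty}Kd_{\rm ms}(\hat P_\psi)\le(1+C\rho^{1/18})\,\frac{2MD}{\mathcal I_{\rm c}}.$$

*Proof:* The blind score is a correction with $\alpha=\mathsf E_0\psi_{1N}^2=\mathcal I_{\rm b}$, so Lemmas 1 and 5 give the limit. For (7), put $V=\mathsf E_0\psi_{1N}^2$. By Lemma 5 and (6),
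$$2\alpha-V=\mathcal I_{\rm c}-\mathsf E_0(\psi_{1N}-S_{1N})^2\ge(1-C\rho^{1/18})\mathcal I_{\rm c}.$$
Hence $\alpha>0$ and (7) is a correction. The claim follows from $\alpha^2/V\ge2\alpha-V$. ∎

**Remark 3 (The Value of CSI).** For a small target MSSD, $\mathcal I_{\rm c}/\mathcal I_{\rm b}$ is the factor by which the lack of CSI increases the required number of devices. By Theorems 1–3, it has order $1+M\tau$ for $\omega\ge1+\epsilon$ and order $1+b^2/(an+b)$ for $\omega\le1-\epsilon$. It tends to one as $\rho\to0$. The exponent $1/18$ has not been optimized.

## V. Concluding Remarks

We have characterized the best achievable error of analog MIMO DPCA with and without receive CSI. At small noise, CSI is dispensable even in the leading constant, which strengthens the conclusion of [1]. At large noise its value can be unbounded, and it changes abruptly at $\omega=1$.

The shape of this transition remains open. For $1/2\le\omega\le2$ we have $b^2/n\le4\min\{n,N\}\tau^2$. So (8) determines the minimax MSSD there within a factor $C\min\{n,N\}/M$, which settles its order only when that ratio is bounded.

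## Appendix

### A. Standard Facts

A Gaussian matrix is *standard* if its entries are i.i.d. $\mathcal N(0,1)$. Put $r=\min\{M,D\}$, so that $r\le2MD/N$ and $d^2\le2r$.

**(F1)** For $q\ge p$, the singular values of a standard $q\times p$ matrix lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$ [16, Theorem II.13]. Hence $\mathsf E\|H\|^{2j}\le C_jn^j$. Since $\|\Gamma\|\le\max\{1,\|H\|^2/n\}/\tau$, also $\mathsf E\|\Gamma\|^2\le C/\tau^2$.

**(F2)** For $q\ge p\ge2$, the least singular value of the same matrix is at most $t$ with probability at most $(e\sqrt q\,t/(q-p+1))^{q-p+1}$ [17, Proposition A.3]. Take $p=\max\{M,2\}\le q/2$. It follows that the least squared singular value $\mu$ of a standard $q\times M$ matrix satisfies
$$\Pr(q/\mu\ge u)\le(30/u)^{(q+2)/4},\qquad u\ge30 .$$

**(F3)** For symmetric $B$ and a standard vector $z$,
$$\mathsf Ee^{u(z^\top Bz-{\rm Tr}B)}\le e^{2u^2\|B\|_F^2}\quad\text{if }|u|\le1/(4\|B\|).$$
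Suppose a symmetric random $p\times p$ matrix $A$ satisfies $\mathsf Ee^{ux^\top Ax}\le e^{2u^2\nu}$ for all unit $x$ and $|u|\le1/(4\ell)$. Chernoff's bound on a $1/4$-net of size $9^p$ then gives $\mathsf E\|A\|^2\le C(p\nu+p^2\ell^2)$.

**(F4)** If $\hat P=\mathcal P_M(U^\top\Lambda U+\beta I+\Delta)$ and $\Lambda\succeq\mu I$, then
$$\mu d^2/2\le{\rm Tr}\big(\Lambda U(I-\hat P)U^\top\big)\le\langle\Delta,\hat P-P\rangle$$
by the variational property of $\hat P$ (cf. [18]). Since $\hat P-P$ has rank at most $2r$, any matrix $A$ satisfies $\langle A,\hat P-P\rangle\le\sqrt{2r}\,\|A\|\,d$.

### B. Proof of Lemma 1

Let $\mathcal I$ be the relevant information. Replace the estimator by $Q\hat P(\{H_kO^\top,Y_kQ\})Q^\top$, with independent Haar orthogonal matrices $O,Q$. This does not increase $d_{\rm ms}$, and a blind estimator stays blind. The new estimator is equivariant, so by (4),
$$\mathsf E_U\hat P=\tfrac MNI+g\big(P-\tfrac MNI\big)$$
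for some $g$ independent of $U$. Direct calculation gives
$$\mathsf Ed^2=\frac{2MD}N(1-g),\qquad \mathsf E\|\hat P-\mathsf E\hat P\|_F^2=\frac{MD}N(1-g^2).$$

Rotate row $i$ of $U_0$ toward the coordinate vector $e_j$, $j>M$. The derivative of $\mathsf E\hat P_{ij}$ is $g$. By the $K$-device version of (5), it is also the covariance of $\hat P_{ij}$ with a sum of $K$ independent centered scores of variance $\mathcal I$. Hence ${\rm Var}\,\hat P_{ij}\ge g^2/(K\mathcal I)$.

Summing over the $2MD$ entries of the off-diagonal blocks gives $1-g^2\ge2xg^2$, where $x=N/(K\mathcal I)$. Therefore
$$1-g\ge1-\frac1{\sqrt{1+2x}}=\frac{2x}{1+2x+\sqrt{1+2x}}\ge\frac{2x}{2+3x},$$
which is the claim. ∎

### C. Proof of Theorem 1

Condition on the channels, and let $c_1^2,\dots,c_M^2$ be the eigenvalues of $\bar\Gamma=\sum_k\Gamma_k$. The matrix defining $\hat P_{\rm coh}$ equals $\bar\Gamma U+\bar\Gamma^{1/2}G$ with $G$ standard. Its row space is spanned by vectors $c_iu_i+z_i$, where the $u_i$ form an orthonormal basis of the true subspace and the $z_i$ are independent and standard. Also $d^2=2\sum_i\|(I-\hat P)u_i\|^2$.

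Fix $i$ and condition on the other $M-1$ vectors. Let $u',z'$ be the projections of $u_i,z_i$ onto their orthogonal complement, which has dimension $D+1$. Then
$$\|(I-\hat P)u_i\|^2=\|u'\|^2\sin^2\angle(u',c_iu'+z').$$
The squared sine has the law of $\chi_D^2/(\chi_D^2+\chi_1^2(\nu))$, with independent chi-square variables and noncentrality $\nu=c_i^2\|u'\|^2$. Represent $\chi^2_1(\nu)$ as $\chi^2_{1+2L}$, with $L$ Poisson of mean $\nu/2$. The mean squared sine is
$$\mathsf E\frac D{D+1+2L}\le\frac D2\,\mathsf E\frac1{1+L}\le\frac D\nu .$$
Thus $\mathsf E\|(I-\hat P)u_i\|^2\le D/c_i^2$, which proves the first inequality.

By convexity, $K\,{\rm Tr}\,\bar\Gamma^{-1}\le K^{-1}\sum_k{\rm Tr}\,\Gamma_k^{-1}$. The right side has mean $M\tau_+$, which proves the second inequality. It is also uniformly integrable in $K$. Since $\bar\Gamma/K\to\mathcal I_{\rm c}I$ almost surely, we get $K\,\mathsf E\,{\rm Tr}\,\bar\Gamma^{-1}\to M/\mathcal I_{\rm c}$. Lemma 1, (6) and $d^2\le2r$ give the remaining claims. ∎

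### D. Proof of Lemma 2

We work at $U_0$. Step 1 proves the first bound, and Steps 2–5 prove the second.

*1) Unknown mixing.* Write $H=H'Q$, where $H'$ is standard and $Q$ is an independent Haar orthogonal $M\times M$ matrix. Given $H'$, the matrix $\Sigma$ is known and $Y_{(2)}$ is independent of $(Q,Y_{(1)})$. With $\bar Q=\mathsf E[Q\mid H',Y_{(1)}]$, conditional Jensen gives
$$M\mathcal I_{\rm b}\le\mathsf E\|\bar Q^\top H'^\top\Sigma^{-1}y_N\|^2\le\mathsf E\big[\|\Gamma\|\,\|\bar Q\|_F^2\big].\tag{9}$$

Realize $Q$ as the polar factor of a standard $M\times M$ matrix $G$. Then $\mathsf E[G\mid Q]=\bar sQ$, where $\bar s$ is the mean of a uniformly chosen singular value of $G$. That singular value has second moment $M$ and fourth moment $M(2M+1)\le3M^2$, so Hölder's inequality gives $\bar s^2\ge M/3$. By Jensen's inequality,
$$\mathsf Ee^{\langle A,Q\rangle}\le e^{3\|A\|_F^2/(2M)}\quad\text{for all }A.$$

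The variational formula for relative entropy now shows that the divergence of the posterior of $Q$ from its prior is at least $M\|\bar Q\|_F^2/6$. Given $H'$, the mean of this divergence is the mutual information between $Q$ and $Y_{(1)}$. Comparison with i.i.d. $\mathcal N(0,\Sigma)$ columns bounds this information by ${\rm Tr}\,\Gamma/2$. Hence $\mathsf E[\|\bar Q\|_F^2\mid H']\le3\|\Gamma\|$. Now (9) and (F1) give $M\mathcal I_{\rm b}\le C/\tau^2$.

*2) Expansion in walks.* Reveal all columns of $H$ except $h=h_1$, and all rows of $Z$ except the first. The observation reduces to
$$X=hx^\top+\sqrt b\,G,\qquad x\sim\mathcal N(e_1,aI_N),$$
with $h,G$ standard and $h,x,G$ independent. Revealing information can only increase the second moment of a conditional mean. So it suffices to bound $\mathsf E[x_Nf(X)]/a$ over smooth compactly supported $f$ with $\mathsf Ef(X)^2\le1$; the supremum is at least $\sqrt{\mathcal I_{\rm b}}$. In the rest of this proof, $h_i$ denotes an entry of $h$.

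A *walk* of length $L$ is a sequence $(i_0,\dots,i_L)$ with $i_0=N$, row indices at odd positions and column indices at even positions, such that $i_t\ne1$ for even $t<L$. Its $t$-th *edge* is the matrix position specified by $i_{t-1}$ and $i_t$. Let $\mathcal D_{L,i}$ be the sum, over walks ending at $i$, of the product of the partial derivatives along their edges.

Gaussian integration by parts gives
$$\mathsf E[x_lF(X)]=a\sum_i\mathsf E[h_i\partial_{il}F]\quad(l\ne1),\qquad \mathsf E[h_iF(X)]=\sum_l\mathsf E[x_l\partial_{il}F].$$
Alternating the two identities yields, for each $T\ge1$,
$$\frac{\mathsf E[x_Nf]}a=\sum_{t=1}^Ta^{t-1}\mathsf E[x_1\mathcal D_{2t,1}f]+R_T,\tag{10}$$
where
$$R_T=a^{T-1}\sum_{l\ne1}\mathsf E[x_l\mathcal D_{2T,l}f]=a^T\sum_i\mathsf E[h_i\mathcal D_{2T+1,i}f].\tag{11}$$

Let $V_{L,i}$ be the sum over the same walks of the Wick (Hermite) product of the entries of $G$ along the edges. Integration by parts in $G$ replaces $\mathcal D_{L,i}f$ by $b^{-L/2}V_{L,i}f$ in (10) and (11).

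*3) Counting walks.* Put $m=\min\{n,N\}$. We claim that
$$\mathsf EV_{L,i}^2\le8\,n^{\lfloor L/2\rfloor}N^{\lfloor(L-1)/2\rfloor}\qquad\text{for }L\le\max\{3,\sqrt m/4\}.\tag{12}$$

By Wick's formula, the left side counts triples consisting of two walks $(i_t),(i'_t)$ ending at $i$ and a permutation $\pi$ of $\{1,\dots,L\}$, such that edge $t$ of the first walk equals edge $\pi(t)$ of the second. The first walk and $\pi$ determine the second. There are at most $\mathcal W=n^{\lfloor L/2\rfloor}N^{\lfloor(L-1)/2\rfloor}$ first walks, which proves (12) for $L\le3$.

In general, call $t\in\{1,\dots,L-1\}$ a *break* if $|\pi(t+1)-\pi(t)|\ne1$. Fix a break $t$. We have $i_t=i'_u$, where $u\in\{\pi(t)-1,\pi(t)\}$ has the parity of $t$. If $u\in\{0,L\}$, then $i_t$ is prescribed. Otherwise, the other edge of the second walk at position $u$ has number $\pi(q)$ for some $q\notin\{t,t+1\}$. This forces $i_t=i_{t'}$, where $t'\in\{q-1,q\}$ has the parity of $t$, and $t'\ne t$.

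So each break is either prescribed or lies in a class of $s\ge2$ interior positions forced to be equal. A prescribed position reduces the count by a factor at least $m$. Such a class reduces it by at least $m^{s-1}\ge m^{s/2}$. A permutation with $j$ breaks is therefore compatible with at most $\mathcal Wm^{-j/2}$ walks.

Between breaks, $\pi$ maps an interval monotonically onto an interval. Hence at most
$$\binom{L-1}j(j+1)!\,2^{j+1}\le2(j+1)(2L)^j$$
permutations have $j$ breaks. For $2L/\sqrt m\le1/2$, summing over $j$ gives (12).

*4) Averaging over signs.* The map $(h,x)\mapsto(-h,-x)$ preserves $X$ and $G$. Condition on $G$ and on the pair $\pm(h,x)$. This replaces the factor $x$ by $\tilde x=x\tanh(x_1/a)$ in the Hermite forms of (10) and (11). Using $\tanh^2u\le\min\{1,u^2\}$ separately for $a\le1$ and $a\ge1$, we get
$$\mathsf E\tilde x_1^2\le10,\qquad \mathsf E\tilde x_l^2\le2\quad(l\ne1).$$
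The $\tilde x_l$ with $l\ne1$ are orthogonal, and $\tilde x$ is independent of $G$.

Let $T\ge1$ be the largest integer for which $L=2T+1$ is allowed in (12). Then $\sqrt m\le20T$. By Cauchy–Schwarz, term $t$ of (10) is at most $9\omega^{t-1}\sqrt n/b$, and the first form in (11) gives
$$|R_T|\le4\omega^{T-1}\sqrt{nN}/b.\tag{13}$$

*5) A second remainder bound.* The vector $V=(V_{2T+1,i})_i$ does not involve the first column of $G$. Given $h$, the first column $X_1$ of $X$ is $\mathcal N(h,\Sigma')$ with $\Sigma'=ahh^\top+bI$. It is independent of $x_2,\dots,x_N$ and of the other columns of $G$.

Average over the sign of $(h,x_2,\dots,x_N)$, holding $X_1$ and those columns fixed. This preserves $X$ and $V$, and replaces the factor $h$ by $h\tanh\zeta$, where $\zeta=h^\top\Sigma'^{-1}X_1$. Given $h$, we have $\zeta\sim\mathcal N(\kappa,\kappa)$ with $\kappa=h^\top\Sigma'^{-1}h\le\|h\|^2/b$. So
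$$\mathsf E[\tanh^2\zeta\mid h]\le\min\{1,\kappa+\kappa^2\}\le2\|h\|^2/b.$$
Since $\mathsf E[(h^\top V)^2\|h\|^2]=(n+2)\mathsf E\|V\|^2$, the second form in (11) gives
$$|R_T|\le4\omega^T\sqrt{n(n+2)}/b\le5\omega^Tn/b .$$

Together with (13), this yields $|R_T|\le5\omega^{T-1}\sqrt{nm}/b\le100\,T\omega^{T-1}\sqrt n/b$. Finally, $T\omega^{T-1}\le1/(1-\omega)$, so
$$\sqrt{\mathcal I_{\rm b}}\le\frac{109\sqrt n}{b(1-\omega)}.\qquad∎$$

### E. Proof of Lemma 3

Put $q=Kn$. Stack the $Y_k$ into $F=AU+B^{1/2}G$, where $A$ stacks the $H_k$, $B={\rm diag}(\Sigma_1,\dots,\Sigma_K)$, and $G$ is standard and independent of $A$. Let $\mu=\lambda_{\min}(A^\top A)$ and
$$x=\frac NK\Big(\tau+\frac{b^2}n+Na^2\Big).$$
Since $d^2\le2r$, it suffices to prove $\mathsf Ed^2\le Cr(x+x^2)$.

Suppose $q\ge20$. Write $F^\top F=U^\top A^\top AU+({\rm Tr}B)I+\Delta$. The matrix $\Delta$ is the sum of $U^\top A^\top B^{1/2}G$, its transpose, and $G^\top BG-({\rm Tr}B)I$. By (F4), $d^2\le8r\|\Delta\|^2/\mu^2$. By (F1) and (F3),
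$$\mathsf E[\|\Delta\|^2\mid A]\le C\big(N\|A^\top BA\|+N\|B\|_F^2+N^2\|B\|^2\big).$$
The three random quantities satisfy
$$\|A^\top BA\|\le\sum_k\big(a\|H_k\|^4+b\|H_k\|^2\big),$$
$$\|B\|_F^2\le2\sum_k\big(Ma^2\|H_k\|^4+nb^2\big),\qquad \|B\|^2\le2b^2+2a^2\sum_k\|H_k\|^4 .$$
By (F2), $\mathsf E\mu^{-4}\le Cq^{-4}$. Cauchy–Schwarz and (F1) now give
$$\mathsf Ed^2\le Cr\Big[\frac NK\Big(\tau+Ma^2+\frac{b^2}n+Na^2\Big)+\Big(\frac{Nb}{Kn}\Big)^2\Big]\le Cr(x+x^2).$$

Suppose $q<20$. The $(M+1)$-th singular value of $F$ is at most $\|B^{1/2}G\|$, so $\|AU(I-\hat P)\|\le2\|B^{1/2}G\|$. As $U(I-\hat P)$ has rank at most $r$, we get $d^2\le8r\|B^{1/2}G\|_F^2/\mu$. By (F2), $\mathsf E\mu^{-5/4}\le C$. Hölder's inequality gives
$$\mathsf Ed^2\le8rN\,\mathsf E[{\rm Tr}B/\mu]\le CrN(a+b)\le Crx.\qquad∎$$

### F. Proof of Lemma 4

By equivariance, take $U=U_0$. Write $\delta=\delta_\epsilon$, which will be taken small in terms of $\epsilon$, and put
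$$w=M+1/\tau,\qquad \chi=\sqrt n+\sqrt N,\qquad \gamma=anN/b=\omega\sqrt{nN}.$$
Since $\tau\ge\max\{a,b/n\}$, the hypothesis gives $w\le\delta Na^2/\tau^2\le\delta\min\{N,\omega^2n\}$. Consequently
$$w\le\delta N,\qquad w\le\delta\gamma,\qquad \sqrt w\,\chi\le2\sqrt\delta\,\gamma.\tag{14}$$
In particular, $D\ge N/2\ge2$.

By (4), $\mathsf E\Pi=\beta I+gP$ with $\beta=M(1-g)/N$. The main task is to prove $g\ge c_\epsilon/(N\tau)$.

*1) An identity for the gap.* Fix $i\le M$ and distinct $j,l>M$. Let $Q_t=\exp(t(e_ie_j^\top-e_je_i^\top))$. The pair $(H,YQ_t)$ follows the model with parameter $U_0Q_t$, and $\Pi(YQ_t)=Q_t^\top\Pi Q_t$. Applying (5) to $\phi=\Pi_{ij}$ gives
$$g=\mathsf E[\Pi_{ii}-\Pi_{jj}]=\mathsf E[\Pi_{ij}S_{ij}].$$
Next rotate in the plane $(i,l)$, which leaves $S_{ij}$ unchanged, and take $\phi=\Pi_{lj}S_{ij}$. This gives $\mathsf E[\Pi_{ij}S_{ij}]=\mathsf E[\Pi_{lj}S_{ij}S_{il}]$. Summing over $i$, we get $Mg=\mathsf E[\Pi_{lj}(S^\top S)_{lj}]$.

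Let $\Pi_\perp$ be the lower right $D\times D$ block of $\Pi$. Average over $Q_2$ in (4). The traceless symmetric matrices form an irreducible representation of the orthogonal group of dimension $(D-1)(D+2)/2$, so
$$(D-1)(D+2)Mg=\mathsf E\langle\Pi_\perp,S^\top S\rangle-\frac1D\mathsf E\big[{\rm Tr}\,\Pi_\perp\,\|S\|_F^2\big].$$
The subtracted term is at most $M^2\mathcal I_{\rm c}\le M^2/\tau$.

Write $\Pi=RR^\top$, where the columns of $R$ are the top right singular vectors of $Y$. Split its rows into $R_{(1)},R_{(2)}$. Then $\langle\Pi_\perp,S^\top S\rangle=\|SR_{(2)}\|_F^2$ and
$$SR_{(2)}=H^\top\Sigma^{-1}YR-H^\top\Sigma^{-1}Y_{(1)}R_{(1)}.$$
Also $\mathsf E\|H^\top\Sigma^{-1}Y_{(1)}\|_F^2=\mathsf E\|\Gamma\|_F^2+M\,\mathsf E{\rm Tr}\,\Gamma\le CMw/\tau$. Hence
$$(D-1)(D+2)Mg\ge\tfrac12\mathsf E\|H^\top\Sigma^{-1}YR\|_F^2-CMw/\tau.\tag{15}$$

*2) Choice of constants.* By (F2), there is an absolute $\kappa_0>0$ such that $H^\top H\succeq\kappa_0nI$ with probability at least $0.9$. We choose an integer $J$ and a number $\kappa$ as follows.

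- If $\omega\ge4/\kappa_0$, take $J=1$ and $\kappa=\kappa_0$.
- Otherwise $M\le16\delta n/\kappa_0^2$. Take $J=\lceil4/\epsilon\rceil$ and $\kappa=1-\epsilon/8$.

For small $\delta$, both cases give $(J+1)M\le n$ and $JM\le D$. They also give $H^\top H\succeq\kappa nI$ with probability at least $0.9$, using (F1) in the second case. Moreover,
$$\eta:=\kappa-\frac{1+1/J}\omega\ge\min\{\kappa_0/2,\epsilon/4\}.$$

Whiten the observation as $\tilde Y=\Sigma^{-1/2}Y=\Sigma^{-1/2}HU_0+G$, where $G$ is standard and independent of $H$. For every vector $x$,
$$\|Yx\|^2/b=\|\tilde Yx\|^2+(a/b)\|H^\top\tilde Yx\|^2.\tag{16}$$
By (F1), with probability at least $0.9$ we have $\|H\|^2\le Cn$ and $\|G\|\le\chi+C$. On that event, (14) gives
$$\|\tilde Y\|^2\le(\chi+C\sqrt w)^2\le\chi^2+C\sqrt\delta\,\gamma.\tag{17}$$

*3) Separation of $M$ singular values.* Given $H$, choose coordinates in $\mathbb R^n$ whose first $M$ axes span the columns of $H$. Partition the last $D$ columns $G_{(2)}$ of $G$ into blocks of size $M$.

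Rotate the columns to reduce the first block row to $[A_1,0]$, with $A_1\succeq0$ of size $M$. Then rotate the remaining rows to reduce the rest of the first block column to a single block $B_1\succeq0$. By rotation invariance, the matrix left after deleting the first block row and column is again standard. Repeat this step $J$ times in total.

Block column $t\le J$ now has $A_t$ in block row $t$, has $B_t$ in block row $t+1$, and is zero elsewhere. The matrices $A_t^2$ and $B_t^2$ are Wishart with $N-tM$ and $n-tM$ degrees of freedom. The first $M$ row coordinates have not changed. By (F1), with probability at least $0.9$,
$$\|A_t-\sqrt NI\|,\ \|B_t-\sqrt nI\|\le C_J\sqrt M\qquad(t\le J).$$
The three events hold together with probability at least $0.7$. We work on their intersection.

Put $\xi_t=(J+1-t)/J$ for $1\le t\le J+1$, and $\xi_0=0$. For a unit vector $y\in\mathbb R^M$, let $x$ have blocks $\xi_1y,\dots,\xi_Jy$ in these $J$ block columns and be zero elsewhere. Then $\tilde Yx=Gx$ and $\|x\|^2\le J$. We have
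$$\sum_{t=1}^{J+1}(\sqrt N\xi_t+\sqrt n\xi_{t-1})^2=\chi^2\|x\|^2-\sqrt{nN}\sum_{t=1}^{J+1}(\xi_t-\xi_{t-1})^2,$$
and the last sum equals $1+1/J$. With (14), this yields
$$\|\tilde Yx\|^2\ge\chi^2\|x\|^2-(1+1/J)\gamma/\omega-C_J\sqrt\delta\,\gamma .$$
Also
$$(a/b)\|H^\top\tilde Yx\|^2\ge(a/b)\kappa n\|A_1y\|^2\ge(\kappa-C_J\sqrt\delta)\gamma.$$
For small $\delta$, (16) gives $\|Yx\|^2/b\ge(\chi^2+\eta\gamma/(2J))\|x\|^2$. The multiples of these vectors $x$ form an $M$-dimensional space. Hence the top $M$ squared singular values of $Y$ are at least $b(\chi^2+\eta\gamma/(2J))$.

*4) The gap.* Apply (16) and (17) to a column $z$ of $R$. For small $\delta$ they give $\|H^\top\tilde Yz\|^2\ge\eta nN/(4J)$. Since
$$H^\top\Sigma^{-1}Y=(aH^\top H+bI)^{-1/2}H^\top\tilde Y,\qquad \|aH^\top H+bI\|\le Cn\tau,$$
we obtain $\mathsf E\|H^\top\Sigma^{-1}YR\|_F^2\ge c_\epsilon MN/\tau$, with $c_\epsilon$ independent of $\delta$. By (15) and $w\le\delta N$, a small enough $\delta$ gives
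$$g\ge\frac{c_\epsilon}{N\tau}.\tag{18}$$

*5) Aggregation.* Write $K^{-1}\sum_k\Pi_k-\mathsf E\Pi=\Delta'+\Delta''$, where $\Delta''$ keeps only the lower right $D\times D$ block. By (F4),
$$d^2\le8\big(\|\Delta'\|_F^2+2M\|\Delta''\|^2\big)/g^2 .$$
By independence,
$$\mathsf E\|\Delta'\|_F^2\le\frac2K\mathsf E\|P\Pi\|_F^2=\frac{2M(\beta+g)}K\le\frac{2M}K\Big(\frac MN+g\Big).$$

The scalar part of $\Delta''$ has mean square norm at most $M^2/(D^2K)$. Its traceless part averages $K$ independent copies of $A=\Pi_\perp-({\rm Tr}\,\Pi_\perp/D)I$, where $\|A\|\le1$ and $\|A\|_F^2\le M$.

Let $z$ be an independent standard vector and $\theta=z/\|z\|$. By (4), for a fixed unit $x$, the variable $x^\top Ax$ has the law of $\theta^\top A\theta=\mathsf E[z^\top Az\mid\theta,A]/D$. Jensen's inequality and (F3) give $\mathsf Ee^{ux^\top Ax}\le e^{2u^2M/D^2}$ for $|u|\le D/4$. Applying (F3) to the average, with $\nu=M/(KD^2)$ and $\ell=1/(KD)$, we obtain
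$$\mathsf E\|\Delta''\|^2\le C\Big(\frac M{NK}+\frac1{K^2}\Big).$$
With (18), these bounds give $\mathsf Ed^2\le C_\epsilon M(s+s^2)$, where $s=N(\tau+M\tau^2)/K$. Since $d^2\le2M$ and $D\ge N/2$, the lemma follows. ∎

### G. Proof of Lemma 5

*1) The limit.* In this part, implied constants may depend on $\psi$ and the fixed parameters, but not on $K$ or $U$. Since $\mathsf EY^\top Y=n(P+\rho I)$, (F4) shows that the error $d_0$ of the initial estimate satisfies $\mathsf Ed_0^4=O(K_0^{-2})=o(1/K)$.

Condition on $\tilde Q$. The remaining observations $Y_k\tilde Q^\top$ follow (3) with parameter $U\tilde Q^\top$, and their law depends only on its row space. By polar decomposition, this space has the representative
$$U'=[(I-\Delta\Delta^\top)^{1/2},\Delta],\qquad \|\Delta\|_F^2=d_0^2/2.$$
Thus $U'-U_0=[0,\Delta]+O(d_0^2)$. The likelihood ratio of the Gaussian shift is
$$\exp\Big(\frac{\langle Z,U'-U_0\rangle}a-\frac{\|U'-U_0\|_F^2}{2a}\Big)=1+\frac{\langle Z,[0,\Delta]\rangle}a+O(d_0^2)\quad\text{in }L^2 .$$
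The signed permutation symmetry gives $\mathsf E_0\psi=0$ and $\mathsf E_0[\psi\langle S,\Delta\rangle]=\alpha\Delta$. Therefore
$$\mathsf E_{U'}\psi=\alpha\Delta+O(d_0^2),\qquad \mathsf E_{U'}\|\psi\|_F^2=MD\,\mathsf E_0\psi_{1N}^2+O(d_0).$$

In the rotated coordinates, $d^2=2\|U'(I-\hat P)\|_F^2\le2\|U'-[I,\hat\Delta]\|_F^2$. Hence
$$\mathsf E[d^2\mid\tilde Q]\le\frac{2MD\,\mathsf E_0\psi_{1N}^2+O(d_0)}{\alpha^2(K-K_0)}+O(d_0^4).$$
Taking expectations proves the first claim.

*2) The explicit correction.* Constants are now absolute. Put $\mathcal A(X)=(aX^\top X+bI)^{-1}X^\top$, so that $S=\mathcal A(H)Y_{(2)}$. By (F1), $\mathsf E_0\|Y_{(1)}-H\|^2\le Cn\rho$.

Let $\xi=\rho^{-1/18}$. By (F1), (F2) and Markov's inequality, outside an event of probability at most $C\xi^{-2}$,
$$\frac n{\xi^2}I\preceq H^\top H\preceq n\xi^2I,\qquad \|Y_{(1)}-H\|\le\xi\sqrt{n\rho}.$$
For small $\rho$, both $X=H$ and $X=Y_{(1)}$ then satisfy $\|X\|\le2\xi\sqrt n$ and $\|(aX^\top X+bI)^{-1}\|\le4\xi^2/(n\tau)$. The resolvent identity and $a\le\tau$ give
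$$\|\mathcal A(Y_{(1)})-\mathcal A(H)\|\le\frac{C\xi^7\sqrt\rho}{\sqrt n\,\tau}.$$
On the same event, $\|\Sigma\|\le\xi^2n\tau$.

Given $(H,Y_{(1)})$, the vector $y_N$ is $\mathcal N(0,\Sigma)$. So on this event the unclipped entry differs from $S_{1N}$ by at most $C\xi^{16}\rho/\tau$ in conditional mean square. Clipping at $\pm\sqrt{\xi/\tau}$ is a contraction, and $\mathsf E_0S_{1N}^4\le3\mathsf E\|\Gamma\|^2\le C/\tau^2$. Adding the contributions of the good event, its complement, and the clipping of $S_{1N}$ gives
$$\tau\,\mathsf E_0(\psi_{1N}-S_{1N})^2\le C\big(\xi^{16}\rho+\xi\cdot\xi^{-2}+\xi^{-1}\big)\le C\rho^{1/18}.\qquad∎$$
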